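# Learning Whom to Treat under Unknown Monotone Interference: Learnability and Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Rules for targeting job training, vaccination, or advertising are learned from experiments in which one person's treatment can change another's outcome. We ask whether a single experiment can teach us who benefits from their own treatment when everyone may affect everyone else in an unknown way. Without assumptions it cannot. We prove that it can if the spillovers on each unit have a constant sign. With a randomly drawn treatment probability, inverse propensity weighting converges uniformly over every bounded function class at its distribution-free Rademacher rate, up to a factor $\sqrt{\log n}$. Hence a policy class is learnable exactly when its VC dimension is finite. Violations of monotonicity of size $B$ reduce the effective sample size to $n/(B+1)$, and no design does better. Two refinements of the classical theory, however, fail under every design. For classes with entropy $\delta^{-\rho}$, the optimal regret exponent is $1/(2+\rho)$. Under a margin condition, a VC class admits fast rates if and only if its star number is finite.

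## 1 Introduction

Agencies and platforms often decide whom to treat by running an experiment and fitting a rule that maps covariates to treatments. When participants do not interact, this problem is as hard as classification: for a class of VC dimension $d$, the minimax regret is of order $\sqrt{d/n}$ [14, 1].

Participants usually do interact. A vaccinated person protects others, and a counseled job seeker may take a position that would have gone to someone else [5]. The analyst rarely knows who affects whom. Outcomes can then be strongly dependent, and the symmetrization and concentration arguments behind the classical guarantee do not apply. Existing guarantees for targeting under interference recover enough independence from a model, such as a network of limited degree or a market cleared by prices [21, 17]. To our knowledge, it has remained open whether any such guarantee is possible when interference is both unknown and dense.

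In this paper, we answer this question for direct effects under *monotone spillovers*: each unit is either weakly helped by the treatment of every other unit or weakly hurt by it. We show that ordinary empirical welfare maximization then attains the classical distribution-free rate, up to $\sqrt{\log n}$, provided the treatment probability is itself drawn at random. For finite classes there is no logarithmic loss. We then determine the cost of violating monotonicity. Finally, we show that interference makes the faster rates obtained from entropy and margin conditions polynomially slower, whatever the design and the learner.

## 2 Problem Setup

An experiment on units $i\in[n]$ consists of:

- fixed, observed covariates $x_i\in\mathcal X$;
- fixed, unknown potential outcome functions $y_i:\{0,1\}^n\to[0,1]$;
- one random assignment $Z\in\{0,1\}^n$; and
- the observed outcomes $Y_i=y_i(Z)$.

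The law of $Z$ is the *design*. It may depend on the covariates and on the class to be learned, but not on the functions $y_i$.

For a function $g$ on $\{0,1\}^n$, let $D_jg(z)$ be its value with $z_j$ set to $1$ minus its value with $z_j$ set to $0$. The *direct effect* on unit $i$ is $\tau_i(z)=D_iy_i(z)$. For $j\ne i$, $D_jy_i(z)$ is the spillover from $j$ to $i$. For $f:\mathcal X\to[-1,1]$, let

$$V(f)=\frac1n\sum_{i=1}^n f(x_i)\,\tau_i(Z).$$

We study two tasks. The first is to estimate $V$ uniformly over a class $\mathcal F$ of such functions. The second is to compete with a class $\Pi$ of policies $\pi:\mathcal X\to\{0,1\}$. Their losses are

$$\operatorname{Err}=\sup_{f\in\mathcal F}|\hat V(f)-V(f)|,\qquad \operatorname{Reg}=\max_{\pi\in\Pi}V(\pi)-V(\hat\pi).$$

Our lower bounds allow the learner to output any $\hat\pi:\mathcal X\to[0,1]$. The benchmark is the distribution-free Rademacher complexity

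$$R_m(\mathcal F)=\sup_{u_1,\dots,u_m\in\mathcal X}\ \mathbb E\sup_{f\in\mathcal F}\Big|\frac1m\sum_{j=1}^m\varepsilon_jf(u_j)\Big|,$$

where the $\varepsilon_j$ are independent uniform signs. We write $d\ge1$ for the VC dimension of $\Pi$ and use the bound $R_m(\Pi)\le C\sqrt{d/m}$, which follows from Dudley's entropy estimates [7]. Throughout, $c$ and $C$ denote positive absolute constants.

### 2.1 Interpreting Direct Effects under Interference

The quantity $\tau_i(Z)$ is the assignment-conditional effect of [19]. It is the effect of unit $i$'s own treatment with all other treatments held at their realized values. Without interference it is the usual individual treatment effect.

If outcomes are binary and own treatment never harms, $\tau_i(Z)$ is the unobserved label "responder" [12]. The misclassification rate of $\pi$ is then $n^{-1}\sum_i\pi(x_i)+V(1-2\pi)$, so uniform estimation also yields responder classification. A known treatment cost can likewise be subtracted from $V$ and $\hat V$ without changing the error.

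The value $V(\pi)$ measures how well $\pi$ selects those who benefit in the environment that the experiment created. It is not the total welfare of deploying $\pi$, which would change that environment. Monotonicity says little about other environments. For example, if $y_i(z)=z_1h_i(z_i)$ for $i>1$, an experiment with $Z_1=0$ reveals nothing about the $h_i$.

## 3 Related Work

Sävje, Aronow, and Hudgens [19] show that standard estimators of one average effect are consistent under unknown but sufficiently sparse interference. Manski [16] studies identification under monotone social interactions, and Choi [4] uses a related assumption to bound an aggregate effect without knowing the network. Recent work gives minimax designs and estimators under network or bounded interference [13, 6]. These results concern individual estimands. We need control over a whole class, and we allow every pair of units to interact.

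Viviano [21] proves regret bounds for policy classes using network information and restrictions on degrees. Munro, Kuang, and Wager [17] target on conditional direct effects when interference passes through prices. Their models support conclusions about total welfare that ours does not. In exchange, we need no model of how interference travels.

Randomizing the treated fraction across many clusters is an established way to measure spillovers [10, 2]. We draw it once for the whole population, and control spillovers through the Margulis–Russo formula [18, §8.4].

Our proofs borrow several techniques. The decomposition across scales is related to the analysis of uniformly stable algorithms in [3], whose pointwise stability assumption fails here. The resampling step is close to the semigroup formula of [11]. The bound for finite classes combines stable selection [20] with the smooth norms used for Nemirovski's inequality [8]. The star number and its relation to disagreement regions are due to Hanneke and Yang [9].

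## 4 Learnability of Direct Effects

Some restriction on interference is needed even to choose between two policies.

**Proposition 1.** *For every $n$ and $\Pi$, there are covariates such that every design and learner have $\mathbb E\operatorname{Reg}\ge c$ for some potential outcomes.*

The obstacle is that the whole population can behave like a single unit. All proofs are in Appendix A.

### 4.1 Learnability under Monotone Spillovers

**Assumption 1** (Monotone spillovers). Each $y_i$ is either nondecreasing in all of $(z_j)_{j\ne i}$ or nonincreasing in all of them.

The direction is unknown and may differ between units. The assumption covers herd protection and displacement, including abrupt tipping points. It does not restrict the sign of direct effects.

We use the following *saturation design*. Draw $P$ uniformly from $[1/4,3/4]$, and then treat units independently with probability $P$. Set

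$$\psi_i=\frac{Z_iY_i}{P}-\frac{(1-Z_i)Y_i}{1-P},\qquad \hat V(f)=\frac1n\sum_i f(x_i)\psi_i,\qquad \hat\pi\in\arg\max_{\pi\in\Pi}\hat V(\pi).\tag{1}$$

Unless stated otherwise, upper bounds refer to this procedure. With $\mathcal F=\Pi$, it satisfies $\operatorname{Reg}\le2\operatorname{Err}$.

**Proposition 2.** *Under Assumption 1, for every $\mathcal F$ and $\Pi$,*

$$\mathbb E\operatorname{Err}\le C\sqrt{\log(en)}\,R_n(\mathcal F),\qquad \mathbb E\operatorname{Reg}\le C\sqrt{\frac{d\log(en)}{n}}.$$

The difficulty lies in the supremum, because individual errors have heavy tails. Take $n$ even and $y_i(z)=\mathbf 1\{\sum_jz_j\ge n/2\}$ for all $i$. With probability of order $1/n$, exactly half the units are treated. Then $V(1)=1/2$, while $\hat V(1)$ is typically near zero. A union bound over much more than $n$ policies is therefore useless.

Our proof instead splits each outcome function into components according to their sensitivity to resampling. Each component is compared with a Rademacher process on a random subsample. Monotonicity bounds the total size of the components.

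## 5 Minimax Bounds under Violations of Monotonicity

Some spillovers may have the wrong sign. Write $t_-=\max(-t,0)$, and let $B\in\{0,\dots,n-1\}$.

**Assumption 2** (Spillovers monotone up to $B$). For each $i$ there is a sign $\varsigma_i\in\{\pm1\}$ such that $\sum_{j\ne i}(\varsigma_iD_jy_i(z))_-\le B$ for all $z$.

The case $B=0$ is Assumption 1, and $B=n-1$ imposes no restriction. Assumption 2 holds, for example, if each unit is affected arbitrarily by $B$ unknown others and in a common direction by all the rest. Define the effective sample size

$$m=\lfloor n/(B+1)\rfloor .$$

**Proposition 3.** *Under Assumption 2, $\mathbb E\operatorname{Err}\le C\sqrt{\log(em)}\,R_m(\mathcal F)$ for every $\mathcal F$.*

Procedure (1) does not need to know $B$. Up to the logarithmic factor, it is optimal for each class separately.

**Proposition 4.** *For every $\mathcal F$, there are covariates such that every design and estimator have $\mathbb E\operatorname{Err}\ge cR_m(\mathcal F)$ for some outcomes satisfying Assumption 2. In the same sense, every $\Pi$ has $\mathbb E\operatorname{Reg}\ge c\min\{1,\sqrt{d/m}\}$.*

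Thus the worst-case regret can tend to zero if and only if $d<\infty$ and $B=o(n)$. A different argument removes the logarithm in two common cases.

**Proposition 5.** *Suppose Assumption 2 holds.*

*(a) If $\mathcal F$ induces at most $M$ vectors $(f(x_i))_{i\le n}$, all vanishing outside a set $I\subseteq[n]$, then*

$$\mathbb E\operatorname{Err}^2\le C\,\frac{(B+1)\,|I|\log(eM)}{n^2}.$$

*(b) If $\mathcal F$ consists of the policies that threshold one fixed score, then $\mathbb E\operatorname{Err}\le C/\sqrt m$.*

By Propositions 4 and 5(a), the minimax regret for the worst class of $M\ge2$ policies is of exact order $\min\{1,\sqrt{(B+1)\log M/n}\}$.

## 6 Rates That Interference Changes

We now work under Assumption 1 and examine three features of the classical theory that do not carry over.

**Fixed treatment probabilities.** Without interference, fair coin flips give a rate-optimal design. Here they still permit learning, but with half the exponent.

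**Proposition 6.** *If $P\equiv1/2$, procedure (1) has $\mathbb E\operatorname{Reg}\le C\sqrt{d\log(en)}\,n^{-1/4}$. Under this design, for every $\Pi$, every learner has worst-case expected regret at least $c\min\{1,(d/n)^{1/4}\}$.*

**Entropy conditions.** Let $N(\delta)$ be the covering number of $\Pi$ in the distance $n^{-1}\sum_i|\pi(x_i)-\pi'(x_i)|$. Fix $\rho>0$ and suppose

$$\log N(\delta)\le\delta^{-\rho}\qquad\text{for }0<\delta\le1.\tag{2}$$

Without interference, chaining gives regret $O(n^{-1/2})$ for $\rho<1$ and $O(n^{-1/(1+\rho)})$ for $\rho>1$. With interference, the exponent is smaller for every $\rho$.

**Proposition 7.** *Under (2), $\mathbb E\operatorname{Reg}\le Cn^{-1/(2+\rho)}$. Conversely, for $n\ge n_0(\rho)$, there are covariates and a class satisfying (2) for which every design and learner have worst-case expected regret at least $c(n\log n)^{-1/(2+\rho)}$.*

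Chaining relies on policies that differ on few units having similar errors. Under interference, a small random set of units near a tipping point can carry as much noise as the entire population.

**Margin conditions.** Suppose next that the class describes exactly who benefits and that effects are bounded away from zero.

**Assumption 3** (Margin). For some $\pi^*\in\Pi$ and $\gamma\in(0,1/3]$, we have $(2\pi^*(x_i)-1)\tau_i(z)\ge\gamma$ for all $i$ and $z$.

Without interference, such conditions give regret $O(d\log(en)/(\gamma n))$ for every VC class [15, 14]. With interference, a second parameter decides the rate. The *star number* $\mathfrak s$ of $\Pi$ is the supremum of the $k$ for which there are points $u_1,\dots,u_k$ and policies $\pi_0,\dots,\pi_k\in\Pi$ such that, among these points, each $\pi_j$ with $j\ge1$ differs from $\pi_0$ exactly at $u_j$ [9].

**Proposition 8.** *Under Assumptions 1 and 3,*

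$$\mathbb E\operatorname{Reg}\le C\min\left\{\frac{\mathfrak s\,d\log^2(en)}{\gamma n},\ \sqrt{\frac{d\log(en)}{n}}\right\}.$$

*If $\mathfrak s\ge4$ and $n\ge16$, every design and learner have worst-case expected regret at least $c\min\{\mathfrak s,\sqrt n\}/n$ under the same assumptions.*

Up to logarithms, a fixed VC class is therefore learned at rate $1/n$ if $\mathfrak s<\infty$ and only at rate $n^{-1/2}$ otherwise. Thresholds on the line have $\mathfrak s=2$, while intervals and halfplanes have $\mathfrak s=\infty$.

## 7 Discussion and Conclusion

A sign restriction on spillovers is enough to recover distribution-free learning of direct effects from one experiment. The learner needs no network data, and the only change to the standard experiment is one extra random draw. Guarantees that rely on the closeness of competing policies can be polynomially worse than their classical counterparts.

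Some gaps remain. We do not know whether the factor $\sqrt{\log(em)}$ in Proposition 3 is ever necessary. Propositions 6–8 determine the exponents of $n$, but not the logarithmic factors, and Propositions 6 and 8 leave a gap in the dependence on $d$.

## References

[1] S. Athey and S. Wager. Policy learning with observational data. *Econometrica*, 2021.

[2] S. Baird, J. A. Bohren, C. McIntosh, and B. Özler. Optimal design of experiments in the presence of interference. *Review of Economics and Statistics*, 2018.

[3] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

[4] D. Choi. Estimation of monotone treatment effects in network experiments. *JASA*, 2017.

[5] B. Crépon, E. Duflo, M. Gurgand, R. Rathelot, and P. Zamora. Do labor market policies have displacement effects? *Quarterly Journal of Economics*, 2013.

[6] A. Delarue and I. Lobel. Minimax-optimal static estimators under interference. arXiv:2611.02048, 2026.

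[7] R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 1978.

[8] L. Dümbgen, S. van de Geer, M. Veraar, and J. Wellner. Nemirovski's inequalities revisited. *American Mathematical Monthly*, 2010.

[9] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

[10] M. Hudgens and M. E. Halloran. Toward causal inference with interference. *JASA*, 2008.

[11] P. Ivanisvili, R. van Handel, and A. Volberg. Rademacher type and Enflo type coincide. *Annals of Mathematics*, 2020.

[12] N. Kallus. Classifying treatment responders under causal effect monotonicity. *ICML*, 2019.

[13] V. Karwa and E. M. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.

[14] T. Kitagawa and A. Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 2018.

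[15] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

[16] C. F. Manski. Identification of treatment response with social interactions. *Econometrics Journal*, 2013.

[17] E. Munro, X. Kuang, and S. Wager. Treatment effects in market equilibrium. arXiv:2109.11647.

[18] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[19] F. Sävje, P. Aronow, and M. Hudgens. Average treatment effects in the presence of unknown interference. *Annals of Statistics*, 2021.

[20] T. Steinke and J. Ullman. Subgaussian tail bounds via stability arguments. arXiv:1701.03493.

[21] D. Viviano. Policy targeting under network interference. arXiv:1906.10258.

## A Omitted Proofs

Proposition 1 is Proposition 4 with $B=n-1$. Proposition 2 follows from Proposition 3 with $B=0$.

Put $b=B+1$, so that $n/2\le mb\le n$. Write $\mathbb E_p$ for expectation given $P=p$. For $w\in\mathbb R^n$, define the seminorm $\|w\|=\sup_{f\in\mathcal F}|\sum_if(x_i)w_i|$.

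Let $a_i^0(z)$ and $a_i^1(z)$ be $y_i(z)$ with $z_i$ set to $0$ and to $1$. Neither depends on $z_i$, and

$$\psi_i-\tau_i(Z)=\frac{(Z_i-P)\,a_i^1(Z)}{P}+\frac{(Z_i-P)\,a_i^0(Z)}{1-P}.$$

Since $1/P$ and $1/(1-P)$ are at most $4$, bounding $n\operatorname{Err}$ reduces to bounding $\|v\|$, where

$$v_i=(Z_i-P)\,a_i(Z)$$

and $a$ is either $a^0$ or $a^1$.

The Margulis–Russo formula states that $\frac{d}{dp}\mathbb E_pa_i=\sum_j\mathbb E_pD_ja_i$. Using $|t|=\varsigma_it+2(\varsigma_it)_-$ and the fact that $P$ has density $2$, we get, for every $i$,

$$\mathbb E\sum_j|D_ja_i(Z)|\le2\varsigma_i\big(\mathbb E_{3/4}a_i-\mathbb E_{1/4}a_i\big)+2B\le2b.\tag{3}$$

We also use the contraction principle: $\mathbb E\|(\varepsilon_iw_i)_i\|$ is nondecreasing in each $|w_i|$.

In each lower bound, we draw the outcome functions at random, independently of $Z$. A lower bound on the average loss then holds for some fixed outcome functions.

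### Proof of Proposition 3

Write $R_m=R_m(\mathcal F)$.

*Step 1: weighted Rademacher sums.* We claim that if $w$ is supported on $S\subseteq[n]$, then

$$\mathbb E\|(\varepsilon_iw_i)_i\|\le4R_m\sqrt{m+|S|}\,\|w\|_2.\tag{4}$$

First let $|S|\le m$, and scale so that $\|w\|_2^2=m$. Form a list containing $q_i=\lceil w_i^2\rceil$ copies of $x_i$. Its length is at most $2m$. Split it into two lists and pad each to length $m$, which cannot decrease a Rademacher average. This gives

$$\mathbb E\|(G_i)_i\|\le2mR_m,$$

where the $G_i$ are independent sums of $q_i$ signs. Since $\mathbb EG_i^4\le3q_i^2$, Hölder's inequality gives $\mathbb E|G_i|\ge\sqrt{q_i/3}\ge|w_i|/2$. By symmetry, Jensen's inequality, and contraction,

$$\mathbb E\|(G_i)_i\|=\mathbb E\|(\varepsilon_i|G_i|)_i\|\ge\tfrac12\mathbb E\|(\varepsilon_iw_i)_i\|.$$

Hence the left side of (4) is at most $4R_m\sqrt m\,\|w\|_2$. For general $S$, split it into $\lceil|S|/m\rceil$ parts of size at most $m$ and apply Cauchy–Schwarz.

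*Step 2: decoupling at one scale.* Fix $P=p$ and $t>0$, and let $r=1-e^{-t}$. Let $S$ contain each unit independently with probability $r$. Obtain $Z'$ from $Z$ by redrawing the coordinates in $S$ from Bernoulli$(p)$. Define $Q_tg(Z)=\mathbb E_p[g(Z')\mid Z]$, and note that $Q_tQ_t=Q_{2t}$.

We claim that if $t\le m/n$ and no function $g_i$ depends on its own coordinate $z_i$, then

$$\mathbb E_p\big\|\big((Z_i-p)\,Q_tg_i(Z)\big)_i\big\|\le8R_m\Big(\frac mt\sum_i\mathbb E_pg_i^2\Big)^{1/2}.\tag{5}$$

Given $Z$, the variable $g_i(Z')$ is independent of the event $\{i\in S\}$. Therefore

$$(Z_i-p)\,Q_tg_i(Z)=\frac1r\,\mathbb E_p\big[\mathbf 1\{i\in S\}(Z_i-p)g_i(Z')\,\big|\,Z\big].$$

Apply Jensen's inequality, and then condition on $(S,Z')$. Under this conditioning, the variables $Z_i-p$ for $i\in S$ are independent, centered, and in $[-1,1]$. Replacing them by uniform signs can only increase the expectation of a convex function. By (4), the left side of (5) is at most

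$$\frac{4R_m}{r}\,\mathbb E_p\Big[\sqrt{m+|S|}\,\Big(\sum_{i\in S}g_i(Z')^2\Big)^{1/2}\Big]\le\frac{4R_m}{r}\sqrt{m+rn}\,\Big(r\sum_i\mathbb E_pg_i^2\Big)^{1/2}.$$

Here we used Cauchy–Schwarz and the fact that $Z'$ has the law of $Z$ and is independent of $S$. Since $t\le1$, we have $t/2\le r\le t$, and so $rn\le m$. This proves (5).

*Step 3: summing over scales.* Let $t_k=2^{-k}m/n$, $K=\lceil\log_2(2m)\rceil$, and $J(p)=\sum_{i,j}\mathbb E_p|D_ja_i|$. By (3), $\mathbb EJ(P)\le2bn$. Telescoping gives

$$a_i=Q_{t_0}a_i+\sum_{k=1}^KQ_{t_k}(a_i-Q_{t_k}a_i)+(a_i-Q_{t_K}a_i).\tag{6}$$

None of these functions depends on $z_i$. We bound the contribution of each part to $\mathbb E\|v\|$.

By (5), the first part contributes at most $8nR_m$.

For the second part, expand $a_i$ in the orthonormal $p$-biased Fourier basis, with coefficients $\hat a_i(U)$ for $U\subseteq[n]$. The operator $Q_t$ multiplies $\hat a_i(U)$ by $e^{-t|U|}$, and [18, §8.4]

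$$\sum_U|U|\,\hat a_i(U)^2=p(1-p)\sum_j\mathbb E_p(D_ja_i)^2\le\tfrac14\sum_j\mathbb E_p|D_ja_i|.$$

Summing two geometric series gives

$$\sum_k\frac{(1-e^{-t_k|U|})^2}{t_k}\le\sum_k\min\{t_k|U|^2,\,1/t_k\}\le4|U|.$$

Consequently,

$$\sum_{k=1}^K\frac1{t_k}\sum_i\mathbb E_p(a_i-Q_{t_k}a_i)^2\le J(p).$$

By (5) and Cauchy–Schwarz over $k$, the second part of (6) contributes at most

$$8R_m\,\mathbb E\sqrt{mKJ(P)}\le8\sqrt{2K}\,nR_m.$$

For the last part, pass from $Z$ to $Z'$ one coordinate at a time. Each intermediate vector has the law of $Z$, and coordinate $j$ changes with probability at most $t$, independently of the other coordinates. Thus $\sum_i\mathbb E_p|a_i-Q_ta_i|\le tJ(p)$. Repeating one point $m$ times shows that $\sup_{f,x}|f(x)|\le\sqrt{3m}\,R_m$. The last part therefore contributes at most

$$\sqrt{3m}\,R_m\cdot t_K\cdot2bn\le2nR_m.$$

Altogether, $\mathbb E\|v\|\le(10+8\sqrt{2K})\,nR_m$. ∎

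### Proof of Proposition 4

Form $m$ cells of $b$ units, and give all other units outcome zero. The units of cell $h$ share a covariate $u_h$. Let $s_h(z)$ be the number treated in that cell, and set

$$y_i(z)=\tfrac12+G_h(s_h(z))\qquad\text{for }i\text{ in cell }h,$$

where the $G_h(s)$, $s\in\mathbb Z$, are independent and uniform on $[-1/2,1/2]$. Each outcome depends on at most $B$ other units, so Assumption 2 holds.

Condition on $Z$ and write $s=s_h(Z)$. The total direct effect in cell $h$ is $\mu_h+H_h$, where

$$\mu_h=(2s-b)G_h(s),\qquad H_h=(b-s)G_h(s+1)-sG_h(s-1).$$

The data determine $\mu_h$. The $H_h$ are symmetric, mutually independent, and independent of the data. By Jensen's inequality, $\mathbb E|H_h|\ge\max(s,b-s)/4\ge b/8$.

*Estimation.* Adding a fixed vector to a symmetric random vector cannot decrease its expected norm. Conditioning on the data, and then using Jensen's inequality and contraction, we find that every estimator satisfies

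$$n\,\mathbb E\operatorname{Err}\ge\mathbb E\sup_f\Big|\sum_hH_hf(u_h)\Big|\ge\frac b8\,\mathbb E\sup_f\Big|\sum_h\varepsilon_hf(u_h)\Big|.$$

Choose the $u_h$ to attain half the supremum defining $R_m$, and use $mb\ge n/2$.

*Regret.* Take $d'=\min(d,m)$ shattered points and place $L=\lfloor m/d'\rfloor$ cells at each. Give unused cells outcome zero. At one point, let $\mu$ and $H$ be the sums of the $\mu_h$ and the $H_h$. The best policy gains $(\mu+H)_+$ there, while a learner gains at most $\mu_+$ in conditional expectation. Since $H$ is symmetric and independent of $\mu$, the expected difference is

$$\tfrac12\,\mathbb E(|H|-|\mu|)_+ .$$

Let $\sigma^2=\operatorname{Var}H$. Then $\sigma^2\ge Lb^2/24$ and $\operatorname{Var}\mu\le\sigma^2$. Since $\mathbb EH^4\le3\sigma^4$, the Paley–Zygmund inequality gives $\Pr(|H|\ge\sigma/2)\ge3/16$.

As a sum of independent centered uniform variables, $\mu$ is symmetric and unimodal, or identically zero. Hence $\Pr(|\mu|\le\sigma/4)\ge\frac18\Pr(|\mu|\le2\sigma)\ge3/32$. Each point thus contributes at least $c\sigma$, and

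$$\mathbb E\operatorname{Reg}\ge c\,d'b\sqrt L/n\ge c\sqrt{d'/m}.\qquad∎$$

### Proof of Proposition 5

Let $v_I$ be the restriction of $v$ to $I$. Suppose $g:\mathbb R^I\to\mathbb R^I$ satisfies $\|g(w)-g(w')\|_\infty\le L\|w-w'\|_1$. We first show that

$$\mathbb E\langle g(v_I),v_I\rangle\le Lb|I|.\tag{7}$$

For any function $\phi$, we have $\mathbb E_p[(Z_i-p)\phi(Z)]=p(1-p)\,\mathbb E_pD_i\phi$. As $a_i$ does not depend on $z_i$,

$$\mathbb E_p[v_i\,g_i(v_I)]=p(1-p)\,\mathbb E_p\big[a_i\,D_i(g_i\circ v_I)\big]\le\frac L4\Big(1+\sum_{j\in I}\mathbb E_p|D_ia_j|\Big).$$

Sum over $i\in I$, average over $P$, and apply (3) to each $j\in I$. The result is at most $L(1+2b)|I|/4$, which proves (7).

*(a)* Identify $\mathcal F$ with its at most $M$ vectors in $\mathbb R^I$. Put $q=2\log(eM)$ and

$$\Phi(w)=\Big(\sum_f|\langle f,w\rangle|^q\Big)^{2/q}\ge\max_f\langle f,w\rangle^2.$$

For $q\ge2$, the squared $\ell_q$ norm is continuously differentiable. Away from the origin its Hessian is positive semidefinite, with quadratic form at most $2(q-1)\|\cdot\|_q^2$ (see [8]). Each vector $(f_i)_f$ has $\ell_q$ norm at most $M^{1/q}$. Cauchy–Schwarz for the Hessian therefore gives

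$$|\partial_i\partial_j\Phi|\le2(q-1)M^{2/q}\le4e\log(eM)$$

wherever $\Phi>0$. On any segment, $\Phi$ vanishes either identically or at no more than one point. So $g=\nabla\Phi/2$ satisfies the Lipschitz condition with $L=2e\log(eM)$. By homogeneity, $\langle g(w),w\rangle=\Phi(w)$. Now (7) gives $\mathbb E\|v\|^2\le2e\,b|I|\log(eM)$.

*(b)* Order the units so that every policy is a prefix. Let $S_k=\sum_{i\le k}w_i$ and $S^*=\max_{0\le k\le n}S_k$. For $U$ uniform on $[0,1]$ and $\lambda>0$, let $\kappa$ be the largest $k$ with $S_k\ge S^*-U/\lambda$. Define

$$g_i(w)=\Pr(\kappa\ge i)=\Big(1-\lambda\big(S^*-\max_{k\ge i}S_k\big)\Big)_+.$$

This map satisfies the Lipschitz condition with $L=2\lambda$, and $\langle g(w),w\rangle=\mathbb ES_\kappa\ge S^*-1/\lambda$. At $w=v$, inequality (7) gives $\mathbb ES^*\le1/\lambda+2\lambda bn$. The map $w\mapsto-g(-w)$ gives the same bound for $-v$. Take $\lambda=(bn)^{-1/2}$. ∎

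### Proof of Proposition 6

*Upper bound.* At $p=1/2$, Bessel's inequality gives $\sum_j(\mathbb ED_ja_i)^2\le4\operatorname{Var}a_i\le1$. Each $D_ja_i$ has constant sign, so $\sum_j\mathbb E|D_ja_i|\le\sqrt n$. Thus (3) holds with $b=\lceil\sqrt n\rceil$. The proof of Proposition 3 uses the law of $P$ and Assumption 2 only through (3) and $P\in[1/4,3/4]$. It therefore applies with $m=\lfloor n/b\rfloor$.

*Lower bound.* First place all $n$ units at one shattered point, with $n$ large, and let $k=\lfloor\sqrt n\rfloor$. We use a variant of Talagrand's random monotone formulas. Let $\mathcal T_0$ and $\mathcal T_1$ be independent multisets. In each, every $k$-subset of $[n]$ appears an independent Poisson number of times with mean $\sqrt n/\binom{\lfloor n/2\rfloor}{k}$.

For $t\in\{0,1\}$, let $a_i^t(z)$ indicate that some set in $\mathcal T_t$ contains $i$ and has all its other members treated. The outcomes $y_i(z)=a_i^{z_i}(z)$ satisfy Assumption 1.

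Regret is nonnegative for every $Z$. Condition on a $Z$ with $s$ treated units, where $|s-n/2|\le\sqrt n$. Such assignments have total probability at least $3/4$.

Let $C_t$ and $U_t$ be the sums of $a_i^t(Z)$ over treated and untreated units, respectively. The summands of $C_t$ depend on the fully treated sets of $\mathcal T_t$. Those of $U_t$ depend on the sets with exactly one untreated member. These four collections of sets are independent.

The total direct effect is $(C_1-U_0)-(C_0-U_1)=X-X'$. Here $X$ is the centered version of the observed variable $C_1-U_0$, and $X'$ is a copy of $X$ independent of the data. Hence, conditionally on $Z$,

$$n\,\mathbb E\operatorname{Reg}\ge\mathbb E(X-X')_+-\mathbb EX_+=\tfrac12\big(\mathbb E|X-X'|-\mathbb E|X|\big).\tag{8}$$

The variable $U_0$ is a sum of independent indicators, so its variance is at most $n$. The number $N$ of fully treated sets in $\mathcal T_1$ is Poisson with mean

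$$\Lambda=\sqrt n\,\binom sk\Big/\binom{\lfloor n/2\rfloor}{k}\asymp\sqrt n.$$

Given $N$, the variable $C_1$ has mean $\varphi(N)=s\big(1-(1-k/s)^N\big)$. Its conditional variance is at most $n$, because coverage indicators of distinct units are negatively correlated. Also $\varphi'(\Lambda)\asymp\sqrt n$, and $|\varphi''|\le C$ on $[0,\infty)$. Taylor's theorem gives

$$\mathbb E\big|X-\varphi'(\Lambda)(N-\Lambda)\big|\le C\sqrt n.$$

For an independent copy $N'$, the central limit theorem and uniform integrability give

$$\mathbb E|N-N'|-\mathbb E|N-\Lambda|\sim(\sqrt2-1)\sqrt{2\Lambda/\pi}.$$

So (8) is at least $cn^{3/4}$ for large $n$.

Now use independent copies of this construction at $d$ shattered points, with $\lfloor n/d\rfloor$ units at each and outcome zero for the remaining units. The regret is at least $c\,d(n/d)^{3/4}/n$. If $n/d$ is below the required constant, use Proposition 4 with $B=0$. ∎

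### Proof of Proposition 7

*Upper bound.* We have $|\psi_i-\tau_i(Z)|\le5$. Applying Proposition 5(a) to a $\delta$-net gives

$$\mathbb E\operatorname{Err}\le5\delta+C\sqrt{\delta^{-\rho}/n}.$$

Take $\delta=n^{-1/(2+\rho)}$.

*Lower bound.* Let $\ell=\lceil(n\log n)^{1/(2+\rho)}\rceil$, so that $4\le\ell\le\sqrt n$ for large $n$. Form $g=\lfloor n/\ell^2\rfloor$ groups, each consisting of $\ell$ cells of $\ell$ units. Each cell has its own covariate value. The remaining units have a further covariate value and outcome zero.

Let $\Pi$ consist of the policies that treat at most one cell per group and no other units. All of them lie within $1/\ell$ of the empty policy, and

$$\log|\Pi|=g\log(\ell+1)\le n\log n/\ell^2\le\ell^\rho.$$

So (2) holds.

Draw independent thresholds $\theta_h$ uniformly from $\{1,\dots,\ell\}$. For $i$ in cell $h$, set

$$y_i(z)=\tfrac15\big(4\cdot\mathbf 1\{s_h(z)\ge\theta_h\}+1-z_i\big).$$

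Assumption 1 holds. Condition on $Z$ and put $s=s_h(Z)$. The total direct effect in the cell is $(4T_h-\ell)/5$, where

$$T_h=s\,\mathbf 1\{\theta_h=s\}+(\ell-s)\,\mathbf 1\{\theta_h=s+1\}.$$

The data reveal only whether $\theta_h\le s$. In either case the conditional mean of $T_h$ is $1$. Since $\ell\ge4$, every learner has $\mathbb EV(\hat\pi)\le0$.

For every $s$, the event $T_h\ge\ell/2$ has probability at least $1/\ell$. Each group therefore contains, with probability at least $1/2$, a cell whose total effect is at least $\ell/5$. Thus

$$\mathbb E\max_{\pi\in\Pi}V(\pi)\ge\frac{g\ell}{10n}\ge\frac1{20\ell}.\qquad∎$$

### Proof of Proposition 8

*Upper bound.* The second term in the minimum comes from Proposition 2. For the first, let $\Delta(\pi)=\{i:\pi(x_i)\ne\pi^*(x_i)\}$, and let $I_k$ be the union of the sets $\Delta(\pi)$ of size at most $2^k$.

Take a minimal subfamily with the same union. Each member contains a unit that lies in no other member. The covariates of these units form a star centered at $\pi^*$. Hence the subfamily has at most $\mathfrak s$ members, and $|I_k|\le\mathfrak s2^k$.

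Define

$$W_k=\max_{\pi:\,|\Delta(\pi)|\le2^k}\Big|\sum_i\big(\pi(x_i)-\pi^*(x_i)\big)\big(\psi_i-\tau_i(Z)\big)\Big|.$$

By Sauer's lemma, $\Pi$ induces at most $(n+1)^d$ vectors. Proposition 5(a) then gives $\mathbb EW_k^2\le C\mathfrak s2^kd\log(en)$.

By Assumption 3, $\pi^*$ maximizes $V$. If $2^{k-1}<|\Delta(\hat\pi)|\le2^k$, then Assumption 3 and $\hat V(\hat\pi)\ge\hat V(\pi^*)$ imply

$$\gamma2^{k-1}\le n\operatorname{Reg}\le W_k.$$

If $\Delta(\hat\pi)$ is empty, the regret is zero. In all cases,

$$n\operatorname{Reg}\le\sum_{k=0}^{\lceil\log_2n\rceil}\frac{W_k^2}{\gamma2^{k-1}}.$$

Taking expectations proves the bound.

*Lower bound.* Let $k=\min(\mathfrak s,\lfloor\sqrt n\rfloor)\ge4$ and $\ell=k-3$. Take a star $u_1,\dots,u_k$ with policies $\pi_0,\dots,\pi_k$, and put $\eta_h=2\pi_0(u_h)-1$. Place a cell of $\ell$ units at each of $u_1,\dots,u_{k-1}$, and place all other units at $u_k$.

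Draw $h^*$ uniformly from $\{1,\dots,k-1\}$ and, independently, draw each $\theta_h$ uniformly from $\{0,\dots,\ell\}$. For a unit $i$ at $u_h$, set

$$y_i(z)=\frac12+\frac{\eta_h}{3}\cdot\begin{cases}-(z_i-\frac12)&\text{if }h=h^*,\\[2pt] z_i-\frac12&\text{if }h=k,\\[2pt] z_i-\frac12+2\big(\mathbf 1\{s_h(z)-z_i\ge\theta_h\}-\frac12\big)&\text{otherwise.}\end{cases}$$

These outcomes lie in $[0,1]$ and satisfy Assumption 1. The direct effect is $-\eta_h/3$ for $h=h^*$ and $\eta_h/3$ otherwise. So Assumption 3 holds with $\pi^*=\pi_{h^*}$, and

$$\operatorname{Reg}=\frac1{3n}\sum_i|\hat\pi(x_i)-\pi_{h^*}(x_i)|.$$

Condition on $Z$. If $\theta_h=s_h(Z)$, the indicator in the third case equals $1-Z_i$. That cell then shows exactly the outcomes it would show if it were $h^*$.

Let $T$ consist of $h^*$ and all such cells. Reveal to the learner the set $T$ and the thresholds of the cells outside it. This information determines the data, and given it, $h^*$ is uniform on $T$.

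If $|T|\ge2$, any decision on a cell of $T$ has expected error at least $1/|T|$ per unit. The total expected error is then at least $\ell$. There are $\ell+1$ candidate cells other than $h^*$, so

$$\Pr(|T|\ge2)=1-\Big(1-\frac1{\ell+1}\Big)^{\ell+1}\ge\frac12.$$

Therefore $\mathbb E\operatorname{Reg}\ge\ell/(6n)\ge k/(24n)$. ∎
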